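# The limit of coupled diffusion bridges under nearly synchronous noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupling method of Bladt, Finch and Sørensen produces an approximate diffusion bridge by making a forward path meet a time-reversed path. We ask which distribution it samples when the correlation $\gamma$ between the two noises tends to one. We prove that the limit exists in total variation and is the bridge distribution tilted by an explicit functional of the derivative flow. We then find all elliptic diffusions, subject to a regularity condition, for which the tilt is trivial. For additive noise in dimension $d\ne2$ these are only the Ornstein–Uhlenbeck processes, but in the plane every drift with constant divergence qualifies. For a general diffusion matrix and a torsion-free coupling, the Bakry–Émery tensor must be parallel, or in the plane have constant trace. The limits $\gamma\to1$ and $T\to\infty$ do not commute: for the hyperbolic diffusion one order gives the exact bridge and the other gives total variation distance one. A path-dependent choice of $\gamma$ removes the limiting bias.

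**Key words:** coupling; cutoff; derivative flow; diffusion bridge; Ricci soliton; time-reversal.

## 1 Introduction

This paper determines what the coupling method for simulating multivariate diffusion bridges produces when the coupled diffusions are driven by nearly the same noise. Bridges are the missing data in simulation-based inference for discretely observed diffusions, so their bias matters for the inference.

The method is due to Bladt, Finch and Sørensen (2016), henceforth BFS. A path that ends in $b$ at time $T$ is generated by time reversal, and a second path is started at $a$. The two noises agree except in the direction joining the paths, where their correlation is $\gamma<1$. If the paths meet, they are spliced. The result is a bridge weighted by an intractable hitting probability. BFS note that the bias disappears as $T\to\infty$. In simulations of an Ornstein–Uhlenbeck process they saw it disappear also as $\gamma\to1$. They explained this heuristically and left open whether, and how generally, it is true.

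We ask two further questions. *Which distribution is sampled in the limit $\gamma\to1$? Do the two ways of removing the bias reinforce each other?*

The limit has a density with respect to the bridge that is proportional to

$$
w_T=\int_{S^{d-1}}\Big(\int_0^T|J_t\theta|^{-2}\,dt\Big)^{d/2}d\theta ,
$$

where $J_t$ is the derivative flow along the path. The reason is that nearly synchronous paths meet only if they start very close together, and $w_T$ measures the volume of the successful starting points.

By deciding when $w_T$ is constant we also settle the problem left open by BFS. The behaviour they observed is real but exceptional. Exactness for a single triple $(a,b,T)$ forces a rigid structure on the whole diffusion. The plane is a special case, because there the exponent $d/2$ equals one.

The answer to the second question is no. For Langevin diffusions with a convex, non-quadratic potential of bounded Hessian, the limit distribution becomes singular to the bridge in long intervals. In dimension one we locate the transition between singularity and exactness and find its Gaussian profile.

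Splicing was introduced for one-dimensional bridges by Bladt and Sørensen (2014) and freed from discretization error by Mider et al. (2019). The couplings go back to Lindvall and Rogers (1986) and Chen and Li (1989). The most precise earlier description of the multivariate bias known to us is the hitting-probability formula in the corrigendum BFS (2022), recalled as Lemma 2.1. Bridge samplers based on other principles include those of Beskos et al. (2006), Delyon and Hu (2006) and Blanchet et al. (2026). The closest rigidity theorem is that of Banerjee and Kendall (2017), where the existence of Markovian maximal couplings forces an affine drift or constant curvature. Pascu and Popescu (2015) study couplings with deterministic distance, and Wang (2017) characterizes parallel Ricci tensors by integral and semigroup identities. None of these papers treats the limit studied here.

We borrow two ideas. The description of a derivative flow by a connection with torsion is from Driver (1992) and Elworthy et al. (1999). The enlargement of a control system by convexification and impulses is from Jurdjevic and Kupka (1981).

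Section 2 contains the limit theorem, the classification and the adaptive coupling. Section 3 gives examples, and Section 4 treats long intervals. All proofs are in Section 5. We work in continuous time and do not consider discretization error.

## 2 Nearly synchronous bridge simulation

Consider

$$
dX_t=\alpha(X_t)dt+\sigma(X_t)dW_t \tag{2.1}
$$

on a connected open set $D\subseteq\mathbb R^d$. We assume that $\alpha$ and $\sigma$ are smooth, that $\sigma$ is invertible, and that the diffusion is non-explosive with an invariant probability density $\nu$. Then $\nu$ and the transition density $p_t(x,y)$ are smooth and positive.

We write $V=\sigma\sigma^\top$, $\mathcal G$ for the generator and $\partial$ for a Jacobian matrix. The law of the $(a,b,T)$-bridge is $\mathbb B$, and $\mathbb B(F)$ denotes the expectation of $F$. The total variation distance is the supremum over events.

### 2.1 Coupling and the associated diffusion

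Let $\gamma\in[0,1)$ and $\varepsilon=\sqrt{1-\gamma^2}$. Let $\mathcal O(y,x)$ be a smooth field of orthogonal matrices with $\mathcal O(x,x)=I$. BFS take either $\mathcal O=I$ or a polar factor. By the *polar choice* we mean the orthogonal factor of $\sigma(x)^\top\sigma(y)$. With this order of the product the coupling depends on $\sigma$ only through $V$.

Under the measure $P$, let $X$ be a stationary solution of (2.1) and $U$ an independent scalar Wiener process. Let $Z$ solve (2.1) with $Z_0=a$ and the driving noise

$$
dW'=\{I-(1-\gamma)uu^\top\}\mathcal O(X,Z)\,dW+\varepsilon u\,dU,
\qquad u=\frac{\sigma(Z)^{-1}(X-Z)}{|\sigma(Z)^{-1}(X-Z)|}, \tag{2.2}
$$

until the meeting time $\tau$. Afterwards put $dW'=dW$, so that $Z=X$. The algorithm applies this construction to $X$ conditioned on $X_T=b$, and accepts $Z$ if $\tau<T$. The law of the accepted path is denoted by $\mathbb A_\gamma$.

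Define $dU'=\varepsilon u^\top\mathcal O\,dW-\gamma\,dU$ before $\tau$, and $dU'=dU$ afterwards. The map $(dW,dU)\mapsto(dW',dU')$ is orthogonal, so $(W',U')$ is a Wiener process independent of $X_0$. With $S(y,x)=\sigma(y)\mathcal O(y,x)^\top$ we have, before $\tau$,

$$
dX=\alpha(X)dt+S(X,Z)(dW'+\varepsilon u\,d\xi),\qquad
d\xi=dU'-\frac{\varepsilon}{1+\gamma}u^\top dW'. \tag{2.3}
$$

This expresses $X$ as the *diffusion associated with* $Z$. The probability that it hits $Z$ is

$$
\pi_T(Z)=\lim_{t\uparrow T}P(\tau\le t\mid Z_s,\ s\le t).
$$

Adapted functionals such as this one are defined $\mathbb B$-almost surely, because $\mathbb B$ is equivalent to the law of $Z$ on $[0,t]$ for $t<T$.

**Lemma 2.1** (BFS, 2022). *The acceptance probability is $p_T(a,b)\mathbb B(\pi_T)/\nu(b)$, and $d\mathbb A_\gamma/d\mathbb B=\pi_T/\mathbb B(\pi_T)$.*

The following condition is assumed throughout.

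**Condition 2.2.** (i) *There are a smooth embedding $\iota:D\to\mathbb R^n$ and a constant $K$ such that $\|\partial\iota\,\sigma\|\le K$ and*

$$
|\mathcal G\iota(y)-\mathcal G\iota(x)|+\|\partial\iota(y)S(y,x)-\partial\iota(x)\sigma(x)\|\le K|\iota(y)-\iota(x)| .
$$

(ii) *For each $b$ there is a $C$ such that $p_t(x,b)\le Ct^{-d/2}$ for all $x\in D$ and $t\le1$.*

The *standard case* is that $D=\mathbb R^d$, that $\alpha$, $\sigma$ and $\mathcal O$ are Lipschitz, and that $\sigma$ and $\sigma^{-1}$ are bounded. Then (i) holds with $\iota(x)=x$. Part (ii) follows from the Gaussian upper bound of Menozzi et al. (2021), which allows an unbounded Lipschitz drift.

### 2.2 The limit of the approximate bridge

Let $M_k(x)$ be the Jacobian matrix in $y$, at $y=x$, of the $k$th column of $S(y,x)$. Define the derivative flow by

$$
dY=\partial\alpha(Z)Y\,dt+\sum_kM_k(Z)Y\,dW'^k,\quad Y_0=I,\qquad J_t=\sigma(Z_t)^{-1}Y_t\,\sigma(a).
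$$

With $d\theta$ the uniform probability measure on the unit sphere, put

$$
q_T(\theta)=\int_0^T|J_t\theta|^{-2}dt,\qquad w_T=\int q_T(\theta)^{d/2}d\theta . \tag{2.4}
$$

Let $c_d$ be the volume of the unit ball times $E|\zeta|^d$, where $\zeta\sim N(0,1)$.

**Theorem 2.3.** *For all $a,b\in D$ and $T>0$, the weight $w_T$ is positive and $\mathbb B$-integrable. As $\gamma\to1$,*

$$
(1-\gamma^2)^{-d/2}\,\pi_T\ \longrightarrow\ c_d\,\nu(a)\,|\det\sigma(a)|\,w_T\qquad\text{in }L^1(\mathbb B).
$$

*Hence $\mathbb A_\gamma$ converges in total variation to the law $\mathbb A_1$ given by $d\mathbb A_1/d\mathbb B=w_T/\mathbb B(w_T)$.*

In particular, the acceptance probability is of exact order $(1-\gamma)^{d/2}$.

Computing the volume of an ellipsoid in polar coordinates gives

$$
\int|J\theta|^{-d}d\theta=|\det J|^{-1}. \tag{2.5}
$$

For $d=2$ the weight is therefore simply $w_T=\int_0^T(\det J_t)^{-1}dt$.

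### 2.3 Exactness in the limit

We call the method *asymptotically exact* if $\mathbb A_1=\mathbb B$. In Stratonovich form the equation for $J$ reads

$$
dJ=A(Z)J\,dt+\sum_kC_k(Z)J\circ dZ^k, \tag{2.6}
$$

which defines smooth matrix functions $A,C_1,\dots,C_d$ on $D$. Put $G_t(x)=e^{tA(x)^\top}e^{tA(x)}$.

**Theorem 2.4.** *The following are equivalent.*

(i) *The method is asymptotically exact for one triple $(a,b,T)$.*

(ii) *It is asymptotically exact for all triples.*

(iii) *If $d=2$: $\operatorname{tr}C_k=0$ for all $k$, and $\operatorname{tr}A$ is constant. If $d\neq2$:*

$$
\partial_kG_t+C_k^\top G_t+G_tC_k=0\qquad\text{for all }k\text{ and all }t\ge0. \tag{2.7}
$$

Under (iii), $\det J_t$ is non-random when $d=2$, and the whole matrix $J_t^\top J_t$ is non-random when $d\neq2$.

**Corollary 2.5.** *Let $D=\mathbb R^d$, $\sigma$ be constant, $\mathcal O=I$ and $\alpha$ be Lipschitz. For $d\ne2$ the method is asymptotically exact if and only if $\alpha$ is affine. For $d=2$ it is asymptotically exact if and only if $\operatorname{div}\alpha$ is constant.*

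For a general $\sigma$ the criterion is geometric. Give $D$ the Riemannian metric $g=V^{-1}$, and write $\mathcal G=\frac12\Delta_g+\beta$ with a vector field $\beta$. The Bakry–Émery tensor is $\mathrm{Ric}_\beta=\mathrm{Ric}-\mathcal L_\beta g$, where $\mathcal L_\beta$ is the Lie derivative.

The maps $\Theta(y,x)=S(y,x)\sigma(x)^{-1}$ are isometries between tangent spaces. Hence

$$
\Gamma^i_{jk}(x)=-\partial_{y_j}\Theta_{ik}(y,x)\big|_{y=x}
$$

defines a metric connection. We call the coupling *torsion-free* if $\Gamma^i_{jk}=\Gamma^i_{kj}$, that is, if this is the Levi-Civita connection.

**Corollary 2.6.** *For $d\ne2$, a torsion-free coupling is asymptotically exact if and only if $\nabla\mathrm{Ric}_\beta=0$. For $d=2$, it is asymptotically exact if and only if $\mathrm{Ric}_\beta$ has constant trace. If $d=2$, or if $\mathcal O$ is the polar choice, a coupling with torsion is never asymptotically exact.*

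The condition $\nabla\mathrm{Ric}_\beta=0$ holds for Ricci solitons, where $\mathrm{Ric}_\beta=\lambda g$. Conversely, by the local de Rham theorem it makes the metric locally a product of Ricci solitons.

### 2.4 One-dimensional diffusions

For $d=1$, Itô's formula gives $C_1=0$ and $A=\sigma\,(\alpha/\sigma-\sigma'/2)'$. This is the slope of the drift after the Lamperti transformation. The weight is

$$
w_T=\Big(\int_0^T\exp\Big\{-2\int_0^tA(Z_s)ds\Big\}dt\Big)^{1/2}.
$$

It is constant only when the transformed drift is affine.

### 2.5 An adaptive coupling

The bias arises because the drift stretches the distance between the paths, while the noise that closes the gap has a fixed size. It disappears if the noise is stretched too. In the standard case, put

$$
e=\frac{X-Z}{|X-Z|},\qquad \mu=\frac{\alpha(X)-\alpha(Z)}{|X-Z|},\qquad \Sigma=\frac{S(X,Z)-\sigma(Z)}{|X-Z|}.
$$

With $\|\cdot\|$ the Frobenius norm, define $\ell_0=1$ and, until $\tau$,

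$$
d\log\ell=\big(e^\top\mu+\tfrac12\|\Sigma\|^2-|\Sigma^\top e|^2\big)dt+e^\top\Sigma\,dW' .
$$

For additive noise and $\mathcal O=I$ this is just $d\log\ell=e^\top\mu\,dt$.

**Theorem 2.7.** *In the standard case, use (2.2) with $\varepsilon_t=\min\{\frac12,\ \delta\,\ell_t|\sigma(Z_t)^{-1}e_t|\}$ and $\gamma_t=(1-\varepsilon_t^2)^{1/2}$. For every $(a,b,T)$, the law of the accepted path tends to $\mathbb B$ in total variation as $\delta\to0$.*

The acceptance probability is of order $\delta^d$, so the modification removes the limiting bias but does not reduce the cost.

## 3 Examples

### 3.1 The Ornstein–Uhlenbeck and hyperbolic bridges

For an Ornstein–Uhlenbeck process with $\mathcal O=I$, the flow $J_t$ is deterministic. Thus Theorem 2.3 proves what BFS saw in their simulations.

The model in their Bayesian application is the planar hyperbolic diffusion, with $\sigma=I$ and $\alpha(x)=-\lambda x/\sqrt{1+|x|^2}$. Here

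$$
w_T=\int_0^T\exp\Big\{\lambda\int_0^t\frac{2+|Z_s|^2}{(1+|Z_s|^2)^{3/2}}\,ds\Big\}dt .
$$

The limit favours paths that stay near the origin, and it is biased for every $(a,b,T)$.

### 3.2 A planar switch

Let $f_1,f_2$ be smooth, bounded and Lipschitz, let $\mathcal O=I$, and consider

$$
dX^1=\{f_1(X^2)-X^1\}dt+dW^1,\qquad dX^2=\{f_2(X^1)-X^2\}dt+dW^2 .
$$

The divergence is $-2$, so the method is asymptotically exact. This includes the bistable case $f_1=f_2=-2\tanh$. If an independent Ornstein–Uhlenbeck coordinate is appended to this switch, asymptotic exactness is lost for every $(a,b,T)$.

### 3.3 A curved example

Let $d\ge3$, $D=\mathbb R^d\setminus\{0\}$, $\lambda>0$ and

$$
dX=(1-d/2-\lambda\log|X|)X\,dt+|X|\,dW .
$$

Then $s=\log|X|$ is an Ornstein–Uhlenbeck process, and $\hat X=X/|X|$ is an independent spherical Brownian motion. The metric is that of a round cylinder, and $\mathrm{Ric}_\beta=2\lambda\,ds^2+(d-2)g_{S^{d-1}}$ is parallel.

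The choice $\mathcal O(y,x)=\exp(\hat x\hat y^\top-\hat y\hat x^\top)$ gives

$$
\Gamma^i_{jk}=-(\delta_{ik}x_j+\delta_{ij}x_k-\delta_{jk}x_i)/|x|^2 .
$$

It is torsion-free and hence asymptotically exact. The polar choice is $\mathcal O=I$, which has torsion and is not asymptotically exact. In both cases Condition 2.2 holds with $\iota(x)=(\hat x,\log|x|)$.

## 4 Bridges in long time intervals

In this section $D=\mathbb R^d$, $\sigma=\mathcal O=I$ and $\alpha=-\nabla\Psi$. We assume that $\Psi$ is convex with bounded Hessian, that $e^{-2\Psi}$ is integrable, and that $\Psi$ is not quadratic. The hyperbolic diffusion is an example in every dimension.

**Theorem 4.1.** *For all $a$ and $b$,*

$$
\lim_{\gamma\to1}\lim_{T\to\infty}\|\mathbb A_\gamma-\mathbb B\|_{TV}=0,\qquad
\lim_{T\to\infty}\lim_{\gamma\to1}\|\mathbb A_\gamma-\mathbb B\|_{TV}=1 .
$$

Thus raising $\gamma$ towards one drives the worst bias over all interval lengths to its largest possible value.

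We locate the transition only in dimension one. Put $f=\Delta\Psi$, $m=\int f\nu\,dx$ and $I_t=\int_0^tf(Z_s)ds$.

**Theorem 4.2.** *Let $d=1$, and let $f$ be Lipschitz and bounded away from zero. Let $\varsigma^2>0$ be the asymptotic variance of $I_T/\sqrt T$. If $T\to\infty$ and $\gamma\to1$ in such a way that*

$$
\frac{\log(1/\varepsilon)-mT}{\varsigma\sqrt T}\to s\in\mathbb R,
$$

*then $\|\mathbb A_\gamma-\mathbb B\|_{TV}\to\Phi(s)$, where $\Phi$ is the standard normal distribution function.*

The bias therefore drops from near one to near zero around $T=(2m)^{-1}\log\{1/(1-\gamma)\}$, in a window whose width is of order $\sqrt T$.

## 5 Proofs

Constants $C,c>0$ may change from line to line. Let $\mathcal F_t$ be the filtration generated by $X_0$, $W$ and $U$. Let $P^b$ be the measure under which $Z$ is an $(a,b,T)$-bridge independent of $(X_0,U')$. A subscript $y$ means that $X_0=y$. For $t<T$,

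$$
\frac{dP^b}{dP}\Big|_{\mathcal F_t}=\frac{p_{T-t}(Z_t,b)}{p_T(a,b)} . \tag{5.1}
$$

By the Chapman–Kolmogorov equation, $\sup_xp_t(x,b)$ is non-increasing in $t$.

**Proof of Lemma 2.1.** The measure used by the algorithm has density $p_{T-t}(X_t,b)/\nu(b)$ on $\mathcal F_t$. On $\{\tau\le t\}$ the numerator agrees with that in (5.1). On $\{\tau<T\}$ this measure therefore equals $p_T(a,b)\nu(b)^{-1}P^b$. Finally, $P^b(\tau<T\mid Z)=\pi_T(Z)$. ∎

The next lemma controls the end of the bridge.

**Lemma 5.1.** *Under $P$ or $P_y$, let $N$ be an Itô process whose drift and diffusion coefficients are bounded by $K_1$. Let $0<h\le\min(T,\bar h)$ and $z\ge\sqrt h$. Under the corresponding bridge measure, the oscillation of $N$ on $[T-h,T)$ is at least $z$ with probability at most*

$$
C\,p_T(a,b)^{-1}h^{-d/2}e^{-cz^2/h}.
$$

*The constants depend on $K_1$, $\bar h$ and $b$, but not on $a$, $y$ or $T$.*

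*Proof.* If the oscillation is at least $z$, then for some $j\ge0$ the oscillation on $[T-2^{-j}h,\,T-2^{-j-1}h]$ is at least $2^{-j/4}z/7$. By the exponential martingale inequality, this has unconditioned probability at most $C\exp(-c2^{j/2}z^2/h)$. At the right end of the interval, the density (5.1) is at most $Cp_T(a,b)^{-1}(2^{-j}h)^{-d/2}$. Multiply the two bounds and sum over $j$. ∎

**Proof of Theorem 2.3.**

*Step 1: distant starting points.* Put $\Xi=\iota(X)-\iota(Z)$ and $N=\log(1+|\Xi|^2/\varepsilon^2)$. The martingale $\xi$ has variance rate $2/(1+\gamma)\le2$. By (2.3) and Condition 2.2, the drift of $\Xi$ is bounded by $K|\Xi|$ and its diffusion coefficient by $C(|\Xi|+\varepsilon)$. The first and second derivatives of $x\mapsto\log(\varepsilon^2+|x|^2)$ are bounded by $C(\varepsilon+|x|)^{-1}$ and $C(\varepsilon+|x|)^{-2}$. Hence the Itô coefficients of $N$ are bounded uniformly in $\varepsilon$ and $y$.

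Since $N_\tau=0$, Lemma 5.1 with $h=T$ gives

$$
P^b_y(\tau<T)\le Ce^{-cN_0^2}\le C\big(1+|\iota(y)-\iota(a)|^2/\varepsilon^2\big)^{-d}. \tag{5.2}
$$

As $\iota$ is an embedding, the starting points outside a fixed small ball around $a$ contribute $O(\varepsilon^{2d})$ to $\mathbb B(\pi_T)$. Inside the ball we write $y=a+\varepsilon\sigma(a)v$. The bound (5.2) is then at most $C(1+|v|^2)^{-d}$, which is integrable in $v$.

*Step 2: linearization.* Fix $v=r\theta$ with $r>0$ and $|\theta|=1$, and use the same $(W',U')$ for all $\varepsilon$. Put $\eta^\varepsilon=(X-Z)/\varepsilon$. By (2.3), the coefficients of the equation for $(Z,\eta^\varepsilon)$ converge, with their derivatives, uniformly on compact subsets of $D\times(\mathbb R^d\setminus\{0\})$. The limit equation is

$$
d\eta=\partial\alpha(Z)\eta\,dt+\sum_kM_k(Z)\eta\,dW'^k+\frac{\eta}{|\sigma(Z)^{-1}\eta|}\,dU' .
$$

Define

$$
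\rho_t=r+\int_0^t|J_s\theta|^{-1}dU'_s,\qquad \eta_t=\rho_t\,\sigma(Z_t)J_t\theta . \tag{5.3}
$$

Since $U'$ and $W'$ are independent, the product rule shows that $\eta$ solves the limit equation until the first zero $\tau_0$ of $\rho$. By continuous dependence on the coefficients, $\eta^\varepsilon\to\eta$ uniformly in probability on bounded time intervals, up to the exit of $(Z,\eta)$ from any such compact set. In particular $P(\tau\le t<\tau_0)\to0$ for each $t$.

Conversely, we must show that a close approach leads to a meeting. Let $R=|\eta^\varepsilon|$, and stop when $Z$ leaves a compact subset of $D$. The term $\sigma(Z)u\,d\xi$ in $d\eta^\varepsilon$ is parallel to $\eta^\varepsilon$. All other coefficients are $O(R)$ for $R\le1$, uniformly in small $\varepsilon$. By Itô's formula, $R$ has drift $O(R)$, and its variance rate is bounded below when $R$ is small.

Hence there is an $r_0>0$ such that $\sqrt R$ has drift at most $-1$ while $0<R\le r_0$. Suppose that $R\le r_1<r_0$ at a stopping time. By optional stopping, the expected further time until $R$ leaves $(0,r_0)$, or $Z$ leaves the compact set, is at most $\sqrt{r_1}$. The probability of leaving at $r_0$ is at most $\sqrt{r_1/r_0}$.

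Apply this at the first time that $|\eta|=r_1/2$. Let $\varepsilon\to0$, then $r_1\to0$, and then let the compact set increase to $D$. Given $Z$, the process $\rho$ is a Brownian motion run with the clock $q_t(\theta)$, so $P(\tau_0=t)=0$. It follows that

$$
1\{\tau\le t\}\to1\{\tau_0\le t\}\quad\text{in probability.} \tag{5.4}
$$

For $t<T$, these convergences hold also under $P^b$, by (5.1).

*Step 3: the end of the interval.* The processes $\log\|J\|$ and $\log\det J$, stopped when $Z$ leaves a compact set, have bounded Itô coefficients. A bridge path is compact in $D$. So by Lemma 5.1, $J$ and $J^{-1}$ are $P^b$-almost surely bounded on $[0,T)$, and $0<w_T<\infty$. Moreover, $\rho_{T-}$ exists and, given $Z$, is Gaussian with positive variance. Thus

$$
\liminf_{t\uparrow T}|\partial\iota(Z_t)\eta_t|>0\qquad P^b\text{-almost surely.} \tag{5.5}
$$

Let $t=T-h$ with $h\le1$. On $\{t<\tau<T\}$ the process $N$ falls from $N_t$ to zero within $[t,T)$. By Lemma 5.1,

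$$
P^b_y(t<\tau<T)\le P^b_y(\tau>t,\ N_t\le h^{1/4})+Ch^{-d/2}e^{-c/\sqrt h}.
$$

By Step 2, the upper limit of the first term as $\varepsilon\to0$ is at most

$$
P^b\big\{\log(1+|\partial\iota(Z_t)\eta_t|^2)\le h^{1/4}\big\}.
$$

This tends to zero with $h$, by (5.5). Together with (5.4), we obtain $1\{\tau<T\}\to1\{\tau_0<T\}$ in $L^1(P^b)$.

*Step 4: integration.* Conditioning on $Z$ and using the reflection principle, we get

$$
P^b_y(\tau<T\mid Z)\to2\Phi\big(-r/\sqrt{q_T(\theta)}\big)\qquad\text{in }L^1(\mathbb B).
$$

The integral of the right side over $v\in\mathbb R^d$ is $c_dw_T$. Now $\pi_T=\int P^b_y(\tau<T\mid Z)\nu(y)dy$ and $dy=\varepsilon^d|\det\sigma(a)|dv$. Dominated convergence in $v$, with the bound from Step 1, proves the integrability of $w_T$ and the $L^1$ limit. The last assertion follows from Lemma 2.1. ∎

We next reduce Theorem 2.4 to a deterministic problem. Consider pairs $(B,\varphi)$, where $B$ is a $d\times d$ matrix and $\varphi$ is a positive continuous function on $\mathbb R^d\setminus\{0\}$. For a step function $t\mapsto(B_t,\varphi_t)$ on $[0,T]$, put

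$$
\dot F_t=B_tF_t,\quad F_0=I,\qquad
\mathcal W=\int\Big(\int_0^T\varphi_t(F_t\theta)\,dt\Big)^{d/2}d\theta .
$$

Call a set of pairs *neutral* if $\mathcal W$ has the same value for all step functions with values in the set.

For a piecewise smooth curve $\omega$ in $D$ from $a$ to $x$, let $H_\omega$ be the terminal value of the solution of $\dot H=\sum_kC_k(\omega)\dot\omega^kH$, $H_0=I$. It does not depend on the parametrization. Let $\mathcal S$ be the set of all pairs

$$
\big(H_\omega^{-1}A(x)H_\omega,\ |H_\omega\,\cdot\,|^{-2}\big).
$$

Shortening $\omega$ connects each pair continuously to $(A(a),|\cdot|^{-2})$, so $\mathcal S$ is path-connected.

**Lemma 5.2.** *If $w_T$ is $\mathbb B$-almost surely constant, then $\mathcal S$ is neutral.*

*Proof.* Let $z$ be a piecewise smooth path from $a$ that equals $b$ near time $T$. Define $J^z$ and $w_T(z)$ by (2.6) and (2.4) with $z$ in place of $Z$. We first show that $w_T(z)$ equals the constant.

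Fix a small $h$. Since $\sigma$ is invertible, $(z,J^z)$ is a controlled trajectory of the equation for $(Z,J)$. By the support theorem of Stroock and Varadhan (1972), every uniform neighbourhood of it on $[0,T-h]$ has positive $P$-probability. By (5.1) the same holds under $P^b$.

Given $\mathcal F_{T-h}$, the rest of $Z$ is an $(x,b,h)$-bridge with $x=Z_{T-h}$. The local Gaussian lower bound (Aronson, 1968) gives $p_h(b,b)\ge ch^{-d/2}$. So $p_h(x,b)\ge1$ when $h$ is small and $x$ is close enough to $b$. Apply Lemma 5.1 for this short bridge to the coordinates of $(Z_t,J_tJ_{T-h}^{-1})$, stopped on leaving a fixed small neighbourhood of $(b,I)$. With conditional probability at least $1-Ch^{-d/2}e^{-c/h}>0$, we have $\|J_tJ_{T-h}^{-1}-I\|\le\frac12$ on $[T-h,T)$.

The last interval then contributes $O(h)$ to $q_T$, uniformly in $\theta$. Hence $w_T$ is arbitrarily close to $w_T(z)$ with positive probability, which proves the claim.

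Now take a step function in $\mathcal S$, with values given by curves $\omega_1,\dots,\omega_n$. In the $i$th time step, let $z$ run quickly along $\omega_i$, rest at its end, and return quickly along the same curve. Just before $T$, let it run quickly to $b$. The matrices $J^z$ and their inverses stay bounded as the duration of the runs tends to zero. During the $i$th rest, $J^z_t$ tends to $H_{\omega_i}F_t$. Thus $w_T(z)\to\mathcal W$. ∎

**Lemma 5.3.** *Let $d\ne2$.*

(a) *In a path-connected neutral set of pairs $(B,|H\cdot|^{-2})$ with $H$ invertible, the second component is constant.*

(b) *If $\{(B,|\cdot|^{-2}):B\in\mathcal M\}$ is neutral, then for all $t$ and $v$ the length $|e^{tB}v|$ is the same for all $B\in\mathcal M$.*

*Proof.* The convex hull of a neutral set is neutral. Indeed, under increasingly rapid alternation between finitely many pairs, $F$ and the inner integral converge uniformly to those of the corresponding convex combination.

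(a) Suppose that the second components are not all proportional, so that $d\ge3$. By connectedness we can choose $d^2+2$ pairs $(B_i,\varphi_i)$ with pairwise non-proportional $\varphi_i$. There are numbers $k_i$, not all zero, with $\sum k_i=0$ and $\sum k_iB_i=0$.

The positive definite quadratic forms $1/\varphi_i$ are pairwise non-proportional irreducible real polynomials. Clearing denominators and using unique factorization shows that the $\varphi_i$ are linearly independent. Hence $\psi=\sum k_i\varphi_i$ is not identically zero.

Let $(\bar B,\bar\varphi)$ be the average of the pairs. For small $|s|$, the pair $(\bar B,\bar\varphi+s\psi)$ is in their convex hull. Use it on $[0,h]$, and use $(\bar B,\bar\varphi)$ afterwards. Then

$$
\mathcal W=\int(\bar q+s\chi)^{d/2}d\theta,\qquad \chi(\theta)=\int_0^h\psi(e^{t\bar B}\theta)dt,
$$

where $\bar q>0$ does not depend on $s$, and $\chi\not\equiv0$ for small $h$. The second derivative at $s=0$ is

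$$
\tfrac d2\big(\tfrac d2-1\big)\int\bar q^{\,d/2-2}\chi^2\,d\theta\ne0,
$$

which contradicts neutrality.

So any two pairs have the form $(B_0,\varphi)$ and $(B,\lambda\varphi)$. Use the first on $[0,T-h]$ and the second afterwards. The derivative of $\mathcal W$ at $h=0$ is $\lambda-1$ times a positive number. Hence $\lambda=1$.

(b) We omit the common second component. For fixed switching times, $\mathcal W$ is a real-analytic function of the matrices used. The convex hull of a set has non-empty interior in its affine hull. So the affine hull of a neutral set of matrices is neutral.

Fix $B_0\in\mathcal M$, and let $B_0+\mathcal E$ be a neutral affine space of maximal dimension containing $\mathcal M$. Let $E\in\mathcal E$. Using $B_0+nsE$ for a time $1/n$ multiplies $F$ by $e^{sE}$ in the limit $n\to\infty$, and adds nothing to the inner integral. These impulses play the role of the quick runs in Lemma 5.2. Inserting $e^{sE}$ before a time step and $e^{-sE}$ after it shows that

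$$
\big\{(e^{-sE}Be^{sE},\ |e^{sE}\cdot|^{-2}):\ B\in B_0+\mathcal E,\ s\in\mathbb R\big\}
$$

is neutral. This set is path-connected. By (a), $e^{sE}$ is orthogonal, so $E$ is skew-symmetric.

The affine hull of the first components is then neutral and contains $B_0+\mathcal E$. By maximality, $e^{-sE}B_0e^{sE}\in B_0+\mathcal E$. Differentiating in $s$ gives $B_0E-EB_0\in\mathcal E$. Since this holds for every $E\in\mathcal E$, the matrix $e^{tB_0}Ee^{-tB_0}$ lies in $\mathcal E$ and is skew-symmetric for all $t$.

Finally, $Q_t=e^{t(B_0+E)}e^{-tB_0}$ satisfies $\dot Q_t=Q_t\,e^{tB_0}Ee^{-tB_0}$, so it is orthogonal. Thus $|e^{t(B_0+E)}v|=|e^{tB_0}v|$. ∎

**Proof of Theorem 2.4.** Clearly (ii) implies (i). Assume (i). By Theorem 2.3 and Lemma 5.2, $\mathcal S$ is neutral.

Let $d\neq2$. By Lemma 5.3(a) every $H_\omega$ is orthogonal. Lemma 5.3(b) then gives $H_\omega^\top G_t(x)H_\omega=G_t(a)$ for every curve from $a$ to $x$. Extending the curve in the $k$th coordinate direction and differentiating gives (2.7).

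Let $d=2$. Use $(A(a),|\cdot|^{-2})$ on $[0,T-h]$ and the pair of $\omega$ afterwards. By (2.5), neutrality says that

$$
(\det H_\omega)^{-1}\int_0^he^{-s\operatorname{tr}A(x)}ds=\int_0^he^{-s\operatorname{tr}A(a)}ds,\qquad 0\le h\le T.
$$

Hence $\operatorname{tr}A(x)=\operatorname{tr}A(a)$ and $\det H_\omega=1$ for all curves. The latter means that $\operatorname{tr}C_k=0$. This proves (iii).

Assume (iii). If $d=2$, then (2.6) gives $\det J_t=e^{t\operatorname{tr}A}$. If $d\ne2$, then (2.6), (2.7) and the identity $\partial_tG_t=A^\top G_t+G_tA$ show that $J_s^\top G_{t-s}(Z_s)J_s$ is constant in $s$. So $J_t^\top J_t=G_t(a)$. In both cases $w_T$ is non-random for all $(a,b,T)$. ∎

**Proof of Corollary 2.5.** After a linear change of variables, $\sigma=I$. Then $C_k=0$ and $A=\partial\alpha$, which settles the case $d=2$.

For $d\ne2$, condition (2.7) says that $G_t$ does not depend on $x$. This holds if $\alpha$ is affine. Conversely, it implies that $A+A^\top$ is constant. Then $\partial_i\partial_j\alpha_k$ is symmetric in $(i,j)$ and skew in $(j,k)$, and such an array vanishes. ∎

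**Proof of Corollary 2.6.** We sum over repeated indices. A column $v$ of $Y$ satisfies

$$
dv^i=\partial_j\alpha^i\,v^jdt-\Gamma^i_{jk}v^j(\sigma\,dW')^k . \tag{5.6}
$$

So $H_\omega$ is the transport $\dot v^i=-\Gamma^i_{jk}v^j\dot\omega^k$, written in the $g$-orthonormal frame $\sigma$.

*Torsion.* This transport differs from the isometric transport $\dot v^i=-\Gamma^i_{kj}\dot\omega^kv^j$ by the term $-\mathsf T^i_{jk}v^j\dot\omega^k$, where $\mathsf T^i_{jk}=\Gamma^i_{jk}-\Gamma^i_{kj}$. If $d=2$, exactness requires it to preserve volume. This means $\mathsf T^j_{jk}=0$, which in two dimensions forces $\mathsf T=0$.

If $d\neq2$, exactness requires it to preserve length. So $\mathsf T_{ijk}=g_{il}\mathsf T^l_{jk}$ is skew in $(i,j)$, and hence totally skew. For the polar choice, $\sigma(x)^\top\sigma(y)=Q\mathcal O$ with $Q$ symmetric, so $\Theta=\sigma(x)^{-\top}Q\sigma(x)^{-1}$ is symmetric. Then $\Gamma^i_{jk}=\Gamma^k_{ji}$, which gives

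$$
\mathsf T^i_{jk}+\mathsf T^j_{ki}+\mathsf T^k_{ij}=0.
$$

Rotate the axes so that $V(x)$ is diagonal, with entries $\lambda_i>0$. The identity becomes $(\lambda_i+\lambda_j+\lambda_k)\mathsf T_{ijk}=0$, without summation. So $\mathsf T=0$.

*The torsion-free case.* Now $H_\omega$ is Levi-Civita parallel transport. Equation (5.6) is the linearization about $X=Z$ of (2.3) with $\varepsilon=0$. That equation keeps its form under changes of coordinates, because $SS^\top=V(X)$. We may therefore compute $A$ at the centre of normal coordinates. Using $\alpha^i=\beta^i-\frac12V^{kl}\Gamma^i_{kl}$ and converting (5.6) to Stratonovich form gives

$$
A^i_j=\partial_j\beta^i-\tfrac12(\partial_j\Gamma^i_{kk}-\partial_k\Gamma^i_{jk}).
$$

Thus $A=\nabla\beta-\frac12\mathrm{Ric}$, the generator of the classical damped parallel transport, and $A+A^\top=-\mathrm{Ric}_\beta$. This settles $d=2$.

For $d\ne2$, (2.7) says that every $G_t$ is parallel. Differentiating at $t=0$ shows that $\mathrm{Ric}_\beta$ is then parallel.

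Conversely, let $\nabla\mathrm{Ric}_\beta=0$, so that $\nabla\mathcal L_\beta g=\nabla\mathrm{Ric}$. The formula for the Lie derivative of the Levi-Civita connection gives

$$
\langle\nabla^2_{v,w}\beta,z\rangle=\langle \mathsf R(v,\beta)w,z\rangle+\tfrac12\big\{\nabla_v\mathrm{Ric}(w,z)+\nabla_w\mathrm{Ric}(v,z)-\nabla_z\mathrm{Ric}(v,w)\big\},
$$

where $\mathsf R$ is the curvature tensor. Let $G$ be any parallel symmetric endomorphism field. Its eigenspaces split the metric locally as a product. If $w$ and $z$ are tangent to different factors, every term on the right vanishes. So $\nabla_vA$ and its transpose commute with $G$, and

$$
\nabla_v(A^\top G+GA)=G\,\nabla_v(A^\top+A)=0 .
$$

Starting from $G=I$, induction shows that all derivatives of $G_t$ at $t=0$ are parallel. By analyticity in $t$, $G_t$ is parallel. ∎

**Proof of Theorem 2.7.** The transformation of the noises is still orthogonal, and the coefficients are locally Lipschitz before $\tau$. So (2.3) and Lemma 2.1 hold with $\varepsilon_t$ and $\gamma_t$. We follow the proof of Theorem 2.3, with $y=a+\delta\sigma(a)v$.

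The Itô coefficients of $\log\ell$ are bounded, and $\varepsilon_t|S(X,Z)u|\le\delta\ell+K|X-Z|$. So the coefficients of $\Xi=(X-Z)/\ell$ are bounded by $C(|\Xi|+\delta)$. Step 1 therefore applies to $N=\log(1+|\Xi|^2/\delta^2)$.

In Step 2 use the state $(Z,(X-Z)/\delta,\ell)$, and stop also when $\ell$ leaves a compact subset of $(0,\infty)$. In the limit equation the $dU'$ term is now $\ell\,\eta/|\eta|\,dU'$. With $v_t=Y_t\sigma(a)\theta$, Itô's formula for $\log|v_t|$ shows that the solution is

$$
\ell_t=|v_t|/|v_0|,\qquad \eta_t=\rho_tv_t,\qquad \rho_t=r+U'_t/|v_0| .
$$

The argument for a meeting after a close approach is unchanged. In Step 3 the limit of $N_t$ is $\log(1+\rho_t^2|v_0|^2)$, which is almost surely positive at $T$. Since $\rho$ is independent of $Z$, Step 4 shows that $\delta^{-d}\pi_T$ tends in $L^1(\mathbb B)$ to a positive constant. ∎

**Proof of Theorem 4.1.** The law of $Z_t$ tends to $\nu$ in total variation, and $p_1(\cdot,b)$ is bounded. So $p_T(x,b)\to\nu(b)$ for each $x$. By (5.1), for all large $T$,

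$$
P^b\le CP\quad\text{on }\mathcal F_{T-1}. \tag{5.7}
$$

Let $R=|X-Z|$. By (2.3) and convexity,

$$
dR=-k_tR\,dt+\varepsilon\,d\xi,\qquad k_t=u^\top\{\nabla\Psi(X)-\nabla\Psi(Z)\}/R\ge0 . \tag{5.8}
$$

Thus $R_t\le R_0+\varepsilon\xi_t$ before $\tau$, and $P(\tau<\infty)=1$. Since $\mathbb A_\gamma$ is the $P^b$-law of $Z$ given $\tau<T$,

$$
\|\mathbb A_\gamma-\mathbb B\|_{TV}\le P^b(\tau\ge T)\le CP(\tau>T-1)\to0 .
$$

This proves the first limit.

For the second we must show that $\|\mathbb A_1-\mathbb B\|_{TV}\to1$. Since $\dot J=-\nabla^2\Psi(Z)J$, the function $\log|J_t\theta|$ is non-increasing with bounded derivative, and $\det J_T=e^{-I_T}$. For $T\ge1$ we get $c|J_T\theta|^{-2}\le q_T(\theta)\le T|J_T\theta|^{-2}$. By (2.5),

$$
ce^{I_T}\le w_T\le T^{d/2}e^{I_T}. \tag{5.9}
$$

The function $f$ is not constant. Otherwise the entries of $\nabla^2\Psi$ would be bounded harmonic functions, and $\Psi$ would be quadratic. Choose $\psi\in C_c^\infty$ with $\int(f-m)\psi\,\nu>0$. Take $1+s\psi$ for a small $s>0$, cut it off far from the origin, and normalize. This gives $\phi\in C_c^\infty$ with

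$$
\phi\ge0,\qquad\int\phi^2\nu=1,\qquad\Lambda:=\int\big(f\phi^2-\tfrac12|\nabla\phi|^2\big)\nu>m .
$$

We have $f\ge0$, $p_1(a,\cdot)\ge c\phi\nu$ and $p_1(\cdot,b)\ge c\phi$. The operator $\mathcal G+f$ is self-adjoint in $L^2(\nu)$. The Feynman–Kac formula and Jensen's inequality for the spectral measure of $\phi$ give

$$
p_T(a,b)\,\mathbb B(e^{I_T})\ge c\,\langle\phi,e^{(T-2)(\mathcal G+f)}\phi\rangle_{L^2(\nu)}\ge ce^{(T-2)\Lambda}.
$$

Take $m<m'<\Lambda$. By (5.9),

$$
\mathbb A_1(I_T\le m'T)\le CT^{d/2}e^{(m'-\Lambda)T}\to0.
$$

On the other hand, $\mathbb B(I_T\le m'T)\to1$ by the ergodic theorem, (5.7) and the boundedness of $f$. ∎

**Proof of Theorem 4.2.** The diffusion is reversible with a spectral gap, and $f$ is bounded and not constant. So under $P$ the variable $(I_T-mT)/(\varsigma\sqrt T)$ is asymptotically standard normal, with $\varsigma>0$ (Bhattacharya, 1982). The density (5.1) at time $T-T^{1/4}$ is bounded and tends to one in $P$-probability. The remaining interval contributes $O(T^{1/4})$ to $I_T$. Hence the same limit holds under $P^b$.

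By (5.7) and Lemma 5.1, the event

$$
T^{-1}\le R_0\le\log T,\qquad\sup_{t<\tau\wedge T}|\xi_t|\le T
$$

has $P^b$-probability tending to one. We work on this event. With $\kappa_t=\int_0^tk_s\,ds$, equation (5.8) gives

$$
e^{\kappa_t}R_t=R_0+L_t,\qquad L_t=\varepsilon\int_0^te^{\kappa_s}d\xi_s .
$$

Integration by parts shows that $|L_t|\le2\varepsilon Te^{\kappa_t}$. Since $k_t\ge c$, we get $R_t\le e^{-ct}\log T+2\varepsilon T$. Also $|k_t-f(Z_t)|\le CR_t$, and $\varepsilon$ is exponentially small in $T$. Therefore $|\kappa_t-I_t|\le C\log T$ for $t<\tau\wedge T$.

If $\tau<T$, then $T^{-1}\le R_0\le2\varepsilon Te^{\kappa_\tau}$, and so $I_T\ge\log(1/\varepsilon)-C\log T$.

Suppose instead that $\tau\ge T$ and $I_T\ge\log(1/\varepsilon)+C'\log T$, with $C'$ large. Then by time $T-1$ the $P$-martingale $L$ has accumulated quadratic variation at least $T$ without reaching $-\log T$. This has $P$-probability $O(T^{-1/2}\log T)$, and by (5.7) the same bound holds under $P^b$.

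By the central limit theorem, the event $|I_T-\log(1/\varepsilon)|\le C'\log T$ has vanishing probability. We conclude that

$$
\pi_T-1\{I_T>\log(1/\varepsilon)\}\to0\qquad\text{in }L^1(\mathbb B).
$$

By Lemma 2.1, $\mathbb A_\gamma$ is therefore asymptotically equal in total variation to $\mathbb B$ conditioned on an event whose probability tends to $1-\Phi(s)$. The distance from this conditional law to $\mathbb B$ tends to $\Phi(s)$. ∎
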